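# SUBDIFFERENTIABILITY OF SUBADDITIVE FUNCTIONALS AND BANACH SPACES NOT CONTAINING $\ell_1$

Claude

*Autonomous unpublished manuscript*

**Introduction.** Kolomý [1, Th. 1] considered a continuous functional $f$ on a Banach space $X$, with $f(0)=0$, which is convex and subadditive on a bounded convex open neighbourhood $\Omega$ of $0$. He assumed that $f$ has a first and a uniformly bounded second Gâteaux differential on $\Omega$, and that $\|f'(0)\|\le\varepsilon$. He concluded that $f$ has a Lipschitz Fréchet derivative of norm at most $3\varepsilon$ throughout $\Omega$.

In the first part of this paper convexity and all differentiability assumptions are removed. Let $f$ be lower semicontinuous and subadditive, with $f(0)=0$. In every Banach space, the increments of $f$ are controlled by those subgradients at $0$ which are uniform on any prescribed weakly precompact set (Theorem 1). If these subgradients have norm at most $\varepsilon$, then $f$ is $\varepsilon$-Lipschitz. If there is at most one of them, then $f$ is linear (Corollary 1). When $X$ does not contain $\ell_1$, it is therefore enough to test the *Fréchet* subgradients at the single point $0$. For Asplund spaces this last statement can be derived from known mean value theorems, but those theorems fail in every other space.

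The second part shows that the geometric assumptions are exact. Every Banach space containing $\ell_1$ carries a non-zero Lipschitz subadditive functional, vanishing at $0$, whose only Fréchet subgradient there is zero (Theorem 2). Hence the Fréchet form of the result characterizes the spaces not containing $\ell_1$ (Theorem 3). The general form characterizes weak precompactness among bounded symmetric convex sets (Theorem 4). A related property characterizes reflexivity (Theorem 5). Earlier work is discussed at the end of each section.

## 1. Subgradients of subadditive functionals

All spaces are real, and $B_X$ is the closed unit ball of $X$. "Contains $\ell_1$" means "has a subspace isomorphic to $\ell_1$". The letter $\Omega$ denotes a convex open neighbourhood of $0$, not necessarily bounded. Let $\mathcal S(\Omega)$ be the class of lower semicontinuous $f:\Omega\to(-\infty,+\infty]$ such that $f(0)=0$ and
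$$f(u+v)\le f(u)+f(v)\quad\text{whenever }u,\ v,\ u+v\in\Omega .$$

For a non-empty bounded set $W\subset X$, let $\partial_Wf(0)$ be the convex set of all $x^*\in X^*$ such that
$$\liminf_{t\to0+}\ \inf_{h\in W\cup\{k\}}\Big(\frac{f(th)}t-x^*(h)\Big)\ge0\quad\text{for each }k\in X .$$
The choice $W=\{0\}$ gives the Gâteaux subdifferential $\partial_Gf(0)$. The choice $W=B_X$ gives the Fréchet subdifferential $\partial_Ff(0)$, defined by $f(h)\ge x^*(h)-o(\|h\|)$. We always have $\partial_Ff(0)\subset\partial_Wf(0)\subset\partial_Gf(0)$. Thus a bound on $\partial_Wf(0)$ becomes a weaker hypothesis as $W$ grows.

A set is *weakly precompact* if each sequence in it has a weakly Cauchy subsequence. We use three known results.

**(A)** (Rosenthal [2].) A bounded sequence in a Banach space has a subsequence which is either weakly Cauchy or equivalent to the unit vector basis of $\ell_1$. In particular, $B_X$ is weakly precompact if and only if $X$ does not contain $\ell_1$.

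**(B)** (Odell and Rosenthal [3]; Bourgain, Fremlin and Talagrand [4].) Let $E$ be a separable Banach space not containing $\ell_1$. Each point in the weak\* closure of a bounded set $A\subset E^{**}$ is the weak\* limit of a sequence from $A$.

**(C)** (The weakly precompact form of the factorization theorem of [5]; see [6], and [7, Cor. B] for the passage to convex hulls.) If $W$ is a weakly precompact subset of a Banach space $X$, there are a Banach space $Z$ not containing $\ell_1$ and a bounded linear map $J:Z\to X$ with $W\subset J(B_Z)$.

**Theorem 1.** *Let $X$ be a Banach space, $W\subset X$ a non-empty weakly precompact set, and $f\in\mathcal S(\Omega)$. Put*
$$\sigma(h)=\sup\{x^*(h):x^*\in\partial_Wf(0)\}.$$

*Then $\partial_Wf(0)$ is non-empty, and*
$$\lim_{t\to0+}\frac{f(th)}t=\sigma(h)\qquad(h\in X),\tag{1}$$
$$f(u+h)\le f(u)+\sigma(h)\qquad(u,\ u+h\in\Omega).\tag{2}$$
*In particular, if $X$ does not contain $\ell_1$, this holds with $\partial_Ff(0)$ in place of $\partial_Wf(0)$.*

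**Proof.** In steps (i)–(iii), $Z$ is a Banach space not containing $\ell_1$, $U$ is a convex open neighbourhood of $0$ in $Z$, and $g\in\mathcal S(U)$ is real-valued and $L$-Lipschitz. We shall show:
$$\text{if }x\in U\text{ and }\alpha<g(x),\text{ then }z^*(x)\ge\alpha\text{ for some }z^*\in\partial_Fg(0).\tag{3}$$
Step (iv) deduces the theorem from (3).

(i) *Rounding the coefficients.* Let $y=\sum_j\lambda_js_j$ be a finite sum with $\lambda_j\ge0$. Suppose that $\sum_j\|s_j\|\le\eta$ and $[0,y]+\eta B_Z\subset U$. We claim that
$$g(y)\le\sum_j\lambda_jg(s_j)+2L\eta .\tag{4}$$
The error does not depend on the size of the $\lambda_j$.

Put $y(t)=\sum_j\lfloor t\lambda_j\rfloor s_j$ for $0\le t\le1$. This path starts at $0$ and has finitely many jumps. At each jump some of the coefficients increase by $1$; carry out these increases one at a time. Every point met in this way at time $t$ has the form $\sum_jn_js_j$ with $t\lambda_j-1\le n_j\le t\lambda_j$. It is within $\eta$ of $ty$, and so belongs to $U$. The vectors $s_j$ also belong to $U$. Subadditivity therefore applies at every step. Since $|g(s_j)|\le L\|s_j\|$, we obtain
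$$g(y(1))\le\sum_j\lfloor\lambda_j\rfloor g(s_j)\le\sum_j\lambda_jg(s_j)+L\eta .$$
As $\|y-y(1)\|\le\eta$, (4) follows.

(ii) *Proof of (3) for separable $Z$.* The space $E=Z\times\mathbb R$ is separable and does not contain $\ell_1$. For $S\subset U$, let $\Gamma(S)\subset E$ be the convex cone generated by $(0,1)$ and the points $(s,g(s))$, $s\in S$. Let $P$ be the set of all $e\in E^{**}$ with the following property: for each $\eta>0$ there is a countable set $S\subset U$ such that
$$\sum_{s\in S}\|s\|\le\eta\quad\text{and}\quad e\in\overline{\Gamma(S)}^{\,w^*}.$$

Let $e_1,e_2,\ldots\in P$ and $\eta>0$. Choose a set $S_n$ for $e_n$ and the number $2^{-n}\eta$. The union of the $S_n$ serves, with the number $\eta$, for every point of the weak\* closed convex cone generated by the $e_n$. Hence $P$ is a weak\* sequentially closed convex cone. By (B), its intersection with each closed ball is weak\* closed. By the Krein–Šmulian theorem, $P$ is weak\* closed.

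Next we check that $(x,\alpha)\notin P$. Choose $\eta>0$ with $[0,x]+2\eta B_Z\subset U$ and $\alpha+2L\eta<g(x)$. If $(x,\alpha)\in P$, take a set $S$ for this $\eta$. Then $(x,\alpha)$ is in the weak closure of the convex set $\Gamma(S)$ in $E$, hence in its norm closure. By (4), every $(y,\beta)\in\Gamma(S)$ with $\|y-x\|\le\eta$ satisfies $g(y)\le\beta+2L\eta$. In the limit $g(x)\le\alpha+2L\eta$, a contradiction.

Separation in the weak\* topology of $E^{**}=Z^{**}\times\mathbb R$ now gives $z^*\in Z^*$ and $c\in\mathbb R$ with
$$z^*(x)-c\alpha>0,\qquad \xi(z^*)-ca\le0\quad\text{for all }(\xi,a)\in P.\tag{5}$$
Since $(0,1)\in P$, we have $c\ge0$.

Take any sequence $s_n\to0$ in $U\setminus\{0\}$. By (A), a subsequence of the bounded sequence $(s_n,g(s_n))/\|s_n\|$ converges weak\* in $E^{**}$. Its limit lies in $P$, because further subsequences make $\sum\|s_n\|$ as small as we wish. Thus (5) implies
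$$\limsup_{s\to0}\frac{z^*(s)-cg(s)}{\|s\|}\le0 .$$
If $c=0$, this forces $z^*=0$, contrary to (5). Therefore $c>0$, and $z^*/c$ is a Fréchet subgradient as required in (3).

(iii) *Proof of (3) for arbitrary $Z$.* For a finite sequence $\tau=(m,n_1,\ldots,n_k)$ of positive integers, let $A_\tau$ be the set of all $z^*\in mB_{Z^*}$ such that $z^*(x)\ge\alpha$ and
$$z^*(s)\le g(s)+\|s\|/i\qquad(1\le i\le k,\ s\in U,\ \|s\|\le1/n_i).\tag{6}$$
These conditions are weak\* closed and $mB_{Z^*}$ is weak\* compact. So if $A_\tau$ is empty, there is a finite set $F_\tau\subset U$ such that the conditions are already inconsistent when (6) is imposed only for $s\in F_\tau$. Let $Y$ be the closed linear span of $x$ and all these sets $F_\tau$. It is separable.

By (ii) there is $y^*\in\partial_F(g|_{U\cap Y})(0)$ with $y^*(x)\ge\alpha$. Choose $m\ge\|y^*\|$ and $n_1,n_2,\ldots$ so that $y^*$ satisfies the inequalities in (6) for all $i$, with $s$ restricted to $Y$. Let $\tau_k=(m,n_1,\ldots,n_k)$. If $A_{\tau_k}$ were empty, a norm-preserving extension of $y^*$ to $Z$ would contradict the choice of $F_{\tau_k}\subset Y$. Hence the decreasing weak\* compact sets $A_{\tau_k}$ have a common point. This point satisfies (3).

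(iv) *The general case.* Choose $r>0$ such that $rB_X\subset\Omega$ and $f\ge-1$ on $rB_X$. Let $D=\{x\in X:\|x\|<r/8\}$. For $n\ge8/r$ put
$$f_n(x)=\inf_{\|y\|\le r}\big(f(y)+n\|x-y\|\big)\qquad(x\in D).$$
The functional $f_n$ is $n$-Lipschitz, and $-1\le f_n(x)\le\min(f(x),n\|x\|)$. By lower semicontinuity, $f_n\to f$ pointwise on $D$. Any $y$ which comes within $1$ of the infimum satisfies
$$\|y\|\le2\|x\|+2/n<r/2 .$$
The sum of two such points lies in $rB_X$, so $f_n$ is subadditive on $D$. In particular $f_n(0)\ge0$, and hence $f_n(0)=0$.

Fix $x\in D$ and a real number $\alpha<f(x)$. Choose $n$ so that $g=f_n$ satisfies $g(x)>\alpha$. If $0<t<s$ and $sh\in D$, then
$$g(sh)\le\lfloor s/t\rfloor\, g(th)+nt\|h\| .$$
Thus $g(sh)/s\le\liminf_{t\to0+}g(th)/t$. It follows that $q(h)=\lim_{t\to0+}g(th)/t$ exists for all $h\in X$. The functional $q$ is sublinear, and $|q(h)|\le n\|h\|$.

Apply (C) to $W\cup\{x\}$ and write $x=Jz_0$. Applying (3) to $g\circ J$ on $J^{-1}(D)$, we get $z^*\in\partial_F(g\circ J)(0)$ with $z^*(z_0)\ge\alpha$. Then $z^*\le q\circ J$, and in particular $z^*$ vanishes on $\ker J$. By the Hahn–Banach theorem there is $x^*\in X^*$ with
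$$x^*\le q,\qquad x^*\circ J=z^* .$$
The first relation gives the subgradient inequality for $g$ in each direction. The second gives it uniformly on $J(B_Z)\supset W$. Since $g\le f$, we conclude that $x^*\in\partial_Wf(0)$. Moreover $x^*(x)\ge\alpha$.

We have proved that $\partial_Wf(0)\ne\emptyset$ and that $f\le\sigma$ on $D$. By definition $\liminf_{t\to0+}f(th)/t\ge\sigma(h)$, so (1) follows. Finally, let $u,u+h\in\Omega$ and choose a positive integer $k$ with $h/k\in D$. Subadditivity along the segment $[u,u+h]$ gives
$$f(u+h)\le f(u)+kf(h/k)\le f(u)+\sigma(h).\qquad\blacksquare$$

**Corollary 1.** *Let $X$, $W$, $f$ be as in Theorem 1, and let $\varepsilon\ge0$.*

(a) *If $\|x^*\|\le\varepsilon$ for all $x^*\in\partial_Wf(0)$, then $f$ is finite and $\varepsilon$-Lipschitz on $\Omega$.*

(b) *If $\partial_Wf(0)$ has at most one element, then $f$ is the restriction of a continuous linear functional.*

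(c) *$\partial_Gf(0)$ is the weak\* closure of $\partial_Wf(0)$.*

**Proof.** Assertion (a) follows from (2). In (b), $\sigma$ is an element $x^*$ of $X^*$, and (2) gives both $f(u)\le x^*(u)$ and $0\le f(u)-x^*(u)$. By (1), $\partial_Gf(0)=\{x^*:x^*\le\sigma\}$, so (c) follows from the separation theorem. ∎

**Remark 1.** Suppose that $f\in\mathcal S(\Omega)$ has a Gâteaux differential at $0$ with $|Vf(0,h)|\le\varepsilon\|h\|$. Every $x^*\in\partial_Gf(0)$ satisfies $x^*(\pm h)\le\pm Vf(0,h)$, so (b) applies with $W=\{0\}$. Thus $f$ has a constant Fréchet derivative of norm at most $\varepsilon$. This gives all the conclusions of [1, Th. 1], in every Banach space, with $\varepsilon$ in place of $3\varepsilon$.

Since infinite values are allowed, the theorem also applies to semigroups.

**Corollary 2.** *Let $X\ne\{0\}$ be a Banach space not containing $\ell_1$, and let $M\subset X\setminus\{0\}$. Suppose that for each non-zero $x^*\in X^*$ there are $h_n\in M$ with $h_n\to0$ and $\inf_nx^*(h_n)/\|h_n\|>0$.*

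*Then the finite sums of elements of $M$ are dense in $X$.*

**Proof.** Let $f=0$ on the closure of the set of these sums, and $f=+\infty$ elsewhere. Then $f\in\mathcal S(X)$ and $\partial_Ff(0)=\{0\}$. By Corollary 1(a), $f$ is finite everywhere. ∎

Lower semicontinuity cannot be omitted from Theorem 1, as the characteristic function of the irrationals shows. If $f(0)=0$ is omitted, a second-order assumption like that of [1] gives the following estimate of Landau type (compare [1, Remark 1]).

**Proposition 1.** *Let $f$ be a real subadditive functional on a normed space $X$. Suppose that each function $t\mapsto f(u+th)$ has a second derivative bounded in modulus by $N\|h\|^2$.*

*Then $|Vf(u,h)-Vf(0,h)|\le\sqrt{3Nf(0)}\,\|h\|$ for all $u,h\in X$. The number $3$ is best possible, already for $X=\mathbb R$.*

**Proof.** Subadditivity gives $f(0)\ge0$. For $\|h\|=1$ and $t>0$, Taylor's formula yields
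$$tVf(u,h)-\tfrac14Nt^2\le f(u+\tfrac t2h)-f(u-\tfrac t2h)\le f(th)\le f(0)+tVf(0,h)+\tfrac12Nt^2 .$$
Divide by $t$, take the infimum over $t$, and repeat with $-h$. This proves the estimate.

On $\mathbb R$ put
$$H(t)=\max_{|p|\le2}\big(pt-\tfrac12p^2\big),\qquad b(t)=\int_{-\infty}^t\max(0,1-|s-3|)\,ds .$$
Then $H(s+t)\le H(s)+H(t)+2$ and $0\le b\le1$, so $f=3+H+b$ is subadditive. Its derivative is $1$-Lipschitz, and $|f'|\le3$, $f(0)=3$, $f'(0)=0$, $f'(3)=3$. Convolve $f$ with a smooth probability density supported in $[-\delta,\delta]$ and add $9\delta$. The result is smooth and subadditive, with $N=1$. Letting $\delta\to0$ proves sharpness. ∎

**Remarks.** The case $W=\{0\}$ of Theorem 1, and with it Remark 1, is elementary. It rests on the classical behaviour of $f(t)/t$ at $0$ [8, Chap. VII]. Conditions forcing a subadditive functional to be linear were studied by Kolomý [9] and by Bingham and Ostaszewski [10].

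The closest earlier tool known to me is Zagrodny's approximate mean value theorem [11], in its form for Fréchet subgradients in Asplund spaces [12]. Subadditivity gives $\partial_Ff(u)\subset\partial_Ff(0)$ wherever $f(u)$ is finite, so that theorem yields Theorem 1 when $X$ is Asplund. This argument cannot go further. Every non-Asplund space has an equivalent norm which is nowhere Fréchet differentiable [13, Chap. I], and the negative of that norm has no Fréchet subgradient at any point. Theorem 1 with $W=B_X$ nevertheless holds in non-Asplund spaces without $\ell_1$, such as the James tree space [14].

The rounding in step (i) is modelled on the classical treatment of closed subgroups of $\mathbb R^n$. Separable reduction for Fréchet subgradients, of which step (iii) is a simple instance, is due to Fabian and Zhivkov [15] and Fabian [16]. Density of additive semigroups was studied by Borodin [17], in particular for curves in uniformly convex and uniformly smooth spaces.

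## 2. Spaces containing $\ell_1$ and non-reflexive spaces

A *submeasure* on a Boolean algebra is a finite, monotone, subadditive function $\nu$ with $\nu(\emptyset)=0$. It is *exhaustive* if $\nu(A_n)\to0$ for each disjoint sequence $(A_n)$. A finitely additive measure $\mu\ge0$ is *absolutely continuous* with respect to $\nu$ if $\nu(A_n)\to0$ implies $\mu(A_n)\to0$. We need three more known results.

**(D)** (Talagrand [18].) The algebra $\mathfrak B$ of clopen subsets of the Cantor set carries a non-zero exhaustive submeasure $\nu$ with respect to which no non-zero finitely additive measure is absolutely continuous.

**(E)** (Goodner, Nachbin; see [19].) Let $K$ be the Stone space of a complete Boolean algebra. Every bounded linear map from a subspace of a Banach space into $C(K)$ has a bounded linear extension to the whole space.

**(F)** (James [20].) If a Banach space $X$ is not reflexive, there are bounded sequences $h_m\in X$ and $x_n^*\in X^*$ such that $x_n^*(h_m)=1$ for $n\le m$ and $x_n^*(h_m)=0$ for $n>m$.

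The model for the next theorem is the functional $\int_0^1\min(|x|,1)$ on $L_1$. Result (D) lets us build a similar functional on a space with the extension property (E).

**Theorem 2.** *Let $X$ be a Banach space with a subspace $Y$ isomorphic to $\ell_1$.*

*Then there is an even, non-negative, Lipschitz functional $f\in\mathcal S(X)$ such that*
$$\partial_Ff(0)=\{0\},\qquad\partial_F(f|_Y)(0)=\{0\},$$
*while $f(ty_0)=t$ for some $y_0\in Y$ and all sufficiently small $t>0$.*

**Proof.** (i) *A complete algebra.* Take $\nu$ from (D). Identify sets of $\mathfrak B$ whose symmetric difference is $\nu$-null, and call the resulting countable algebra $\mathfrak B_0$. Let $\mathfrak A$ be its completion in the metric $\nu(A\triangle B)$. The Boolean operations and $\nu$ extend to $\mathfrak A$ by uniform continuity.

We recall the standard proof that $\mathfrak A$ is a complete Boolean algebra. Let $A_n\in\mathfrak A$ be disjoint and $\delta>0$. Choose $B_n\in\mathfrak B$ with $\nu(A_n\triangle B_n)\le2^{-n}\delta$. Then
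$$\nu(A_n)\le\nu\Big(B_n\setminus\bigcup_{k<n}B_k\Big)+\delta ,$$
so $\nu$ is exhaustive on $\mathfrak A$. An upward directed family is therefore a Cauchy net, since otherwise it would contain an increasing sequence whose successive differences have submeasure bounded away from $0$. The limit of this net is its supremum.

(ii) *The functional.* Identify $\mathfrak A$ with the algebra of clopen subsets of its Stone space $K$. For $\varphi\in C(K)$ put
$$\rho(\varphi)=\inf_{A\in\mathfrak A}\big(\nu(A)+\|\varphi1_{K\setminus A}\|_\infty\big).$$
The functional $\rho$ is even and subadditive, and $0\le\rho\le\|\cdot\|_\infty$. Hence it is $1$-Lipschitz. Also
$$\rho(t\varphi)\le\rho(\varphi)\ \ (|t|\le1),\qquad\rho(1_A)\le\nu(A),\qquad\rho(t1_K)=\min(|t|,\nu(K)).$$

Let $G$ be the closed linear span of $\{1_B:B\in\mathfrak B_0\}$. Being separable, $G$ is a quotient of $\ell_1$. So there is a bounded linear map $Q:Y\to G$ with $Q(B_Y)\supset B_G$. By (E), extend $Q$ to $T:X\to C(K)$, and set $f=\rho\circ T$. Choose $y_0$ with $Qy_0=1_K$. Since $\nu(K)>0$, only the two subdifferentials remain to be computed. Both contain $0$ because $f\ge0$.

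(iii) *The subgradients.* Let $X_0$ be either $X$ or $Y$, and let $x^*\in\partial_F(f|_{X_0})(0)$. We first show that
$$x_n\in X_0,\quad\sup_n\|x_n\|<\infty,\quad f(x_n)\to0\quad\Longrightarrow\quad x^*(x_n)\to0.\tag{7}$$
Let $\|x_n\|\le M$ and $\delta>0$. Choose $t\in(0,1]$ such that $x^*(h)\le f(h)+\delta\|h\|$ for $h\in X_0$, $\|h\|\le tM$. Taking $h=\pm tx_n$, we get $t|x^*(x_n)|\le f(x_n)+\delta tM$. Hence $\limsup_n|x^*(x_n)|\le\delta M$, which proves (7).

Applied to constant sequences, (7) shows that $x^*$ vanishes on $\ker Q$. Thus $x^*|_Y=\Lambda\circ Q$ for some $\Lambda\in G^*$. The formula $\mu(B)=\Lambda(1_B)$ defines a bounded finitely additive set function on $\mathfrak B_0$, and hence on $\mathfrak B$. If $\nu(B_n)\to0$, choose $y_n\in B_Y$ with $Qy_n=1_{B_n}$. Then (7) gives $\mu(B_n)\to0$. The variation of $\mu$ satisfies
$$|\mu|(B)\le2\sup_{B'\subset B}|\mu(B')| ,$$
so it is absolutely continuous with respect to $\nu$. By (D), $\mu=0$. Therefore $x^*|_Y=0$, which settles the case $X_0=Y$.

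Now let $X_0=X$, $x\in X$ and $M=\|Tx\|_\infty$. Given $n$, choose a finite clopen partition $(A_i)$ of $K$ and numbers $|c_i|\le M$ with
$$\Big\|Tx-\sum_ic_i1_{A_i}\Big\|_\infty<1/n .$$
Choose $B_i\in\mathfrak B_0$ with $\sum_i\nu(A_i\triangle B_i)<1/n$. Let $\varphi_n\in G$ be the truncation of $\sum_ic_i1_{B_i}$ to $[-M,M]$. It equals $\sum_ic_i1_{A_i}$ outside $\bigcup_i(A_i\triangle B_i)$, so $\rho(Tx-\varphi_n)<2/n$. Take $y_n\in Y$ with $\|y_n\|\le M$ and $Qy_n=\varphi_n$. By (7), $x^*(x)=x^*(x-y_n)\to0$. Hence $x^*=0$. ∎

**Theorem 3.** *For a Banach space $X$ the following are equivalent.*

(a) *$X$ does not contain $\ell_1$.*

(b) *For all $\Omega$ and $\varepsilon\ge0$, each $f\in\mathcal S(\Omega)$ with $\partial_Ff(0)\subset\varepsilon B_{X^*}$ is $\varepsilon$-Lipschitz.*

(c) *For all $\Omega$, each $f\in\mathcal S(\Omega)$ with exactly one Fréchet subgradient at $0$ is the restriction of a linear functional.*

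(d) *Each non-zero Lipschitz $f\in\mathcal S(X)$ has a non-zero Fréchet subgradient at $0$.*

**Proof.** Under (a), apply Corollary 1 with $W=B_X$. This gives (b) and (c), and (d) follows from (b) with $\varepsilon=0$. If (a) fails, the functional of Theorem 2 violates (b), (c) and (d). ∎

Since the counterexample has $\varepsilon=0$, (b) remains false in every space containing $\ell_1$ if its conclusion is weakened to "$C\varepsilon$-Lipschitz", for any constant $C$.

**Theorem 4.** *Let $W$ be a non-empty bounded symmetric convex subset of a Banach space $X$.*

*Then (1) holds for every Lipschitz $f\in\mathcal S(X)$ if and only if $W$ is weakly precompact. The same is true of (2).*

**Proof.** Sufficiency is Theorem 1. If $W$ is not weakly precompact, then by (A) it contains a sequence equivalent to the unit vector basis of $\ell_1$. Let $Y$ be the closed span of this sequence. The closure of $W$ contains $cB_Y$ for some $c>0$.

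Take $f$ and $y_0$ from Theorem 2. Since $f$ is continuous, each element of $\partial_Wf(0)$ restricts to a Fréchet subgradient of $f|_Y$, and so vanishes on $Y$. Thus $\sigma(y_0)=0$, whereas $f(ty_0)=t$ for small $t>0$. Both (1) and (2) fail. ∎

Theorems 2 and 4–6 of [1] pass from Gâteaux to Fréchet derivatives in reflexive spaces. For subgradients of subadditive functionals at $0$, reflexivity is exactly what this passage requires.

**Theorem 5.** *A Banach space $X$ is reflexive if and only if $\partial_Ff(0)=\partial_Gf(0)$ for all $\Omega$ and all $f\in\mathcal S(\Omega)$.*

**Proof.** The set $\partial_Ff(0)$ is convex and norm closed. If $X$ is reflexive, it is therefore weak\* closed, and Corollary 1(c) with $W=B_X$ gives the equality.

If $X$ is not reflexive, take the sequences from (F) and put $y_n^*=x_1^*-x_n^*$. Then $y_n^*(h_m)=0$ for $n\le m$ and $y_n^*(h_m)=1$ for $n>m$. The functional
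$$f(x)=\sup_n\min\big(|y_n^*(x)|,n^{-2}\big)$$
is Lipschitz and belongs to $\mathcal S(X)$. Each $y_n^*$ lies in $\partial_Gf(0)$, which is weak\* closed by Corollary 1(c). Hence a weak\* cluster point $y^*$ of $(y_n^*)$ lies in $\partial_Gf(0)$. But $y^*(h_m)=1$ and $mf(h_m/m)\le1/m$ for all $m$. As $(h_m)$ is bounded, $y^*\notin\partial_Ff(0)$. ∎

**Remarks.** The results distinguish three cases. In reflexive spaces $\partial_Ff(0)$ equals $\partial_Gf(0)$. In the other spaces without $\ell_1$ it is weak\* dense in $\partial_Gf(0)$ but can be smaller. In spaces containing $\ell_1$ it can reduce to $\{0\}$ for a non-linear $f$. These distinctions do not arise under the convexity assumption of [1], since the two subdifferentials of a convex functional always agree.

A different characterization by differentiability is due to Borwein and Fabian [21]: weak Hadamard and Fréchet differentiability coincide for continuous convex functionals exactly when the space does not contain $\ell_1$. That result concerns convex functionals already known to be differentiable, whereas Theorem 1 produces subgradients of non-convex ones. Convergence in a pathological submeasure was used as a source of counterexamples by Herer and Christensen [22]. In Theorem 2, the exhaustivity of Talagrand's submeasure is what allows the construction to be carried out in every space containing $\ell_1$.
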